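\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[A second-order Stein bound for Studentized statistics]{A second-order Stein bound for Studentized nonlinear statistics with a characterization of the Berry-Esseen rate for U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a uniform Berry-Esseen bound for Studentized nonlinear statistics in which a remainder $D$ is measured by $\bE[|D|\wedge D^2]$ instead of a norm. We apply it to jackknife Studentized U-statistics of any degree whose first projection has a finite third moment. The rate $1/\sqrt n$ holds if the $k$-th canonical kernel $g_k$ has a finite weak moment of order $(2k+1)/(2k-1)$ for each $k\ge2$, and none of these tail conditions can be relaxed. For kernels with a finite moment of order $3/2$ we obtain a necessary and sufficient condition: the rate is $O(n^{-1/2})$ if and only if $P(\sum_{i<j\le n}g_2(X_i,X_j)^2>n^3)=O(n^{-1/2})$.
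\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the normal approximation of Studentized nonlinear statistics whose remainders may have heavy tails. Take independent observations $X_1,\dots,X_n$ and, for each $i$, a function $\xi_i$ of $X_i$ alone, with
\begin{equation}\label{xi}
\bE[\xi_i]=0,\qquad \sum_{i=1}^n\bE[\xi_i^2]=1,\qquad |\xi_i|\le1 .
\end{equation}
The statistics in question are
\begin{equation}\label{TSN}
T_{SN}\equiv\frac{W+D_1}{(1+D_2)^{1/2}},\qquad W\equiv\sum_{i=1}^n\xi_i,
\end{equation}
where $D_1$ and $D_2\ge-1$ are functions of the data. Any value may be assigned to a ratio whose denominator vanishes. Unbounded summands can be brought to the form \eqref{xi} by censoring, as in Section~\ref{sec:U}. A uniform Berry-Esseen (B-E) bound for a statistic $T$ is a bound on
\[
\cK(T)\equiv\sup_{x\in\bR}|P(T\le x)-\Phi(x)| .
\]

Building on \citet{CS07} and \citet{SZZ16}, \citet{LSZ} bounded $\cK(T_{SN})$ by Stein's method. For a jackknife Studentized U-statistic $T_n$, with a kernel $h$ of degree $m$ and a first projection $g$ of unit variance, they deduced
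\begin{equation}\label{LSZ}
\cK(T_n)\le C\,\frac{\bE[|g|^3]+m(\bE[h^2]+\|g\|_3\|h\|_3)}{\sqrt n},
\end{equation}
which extends the bound of \citet{WJZ00} for $m=2$. In degree two, far less than a third moment of $h$ is needed. \citet{BJZ09} stated the rate $1/\sqrt n$ under a moment of order $5/3+\epsilon$ of the canonical kernel $g_2$, and conjectured that $\epsilon$ can be dropped. This was recently proved by \citet[Theorem 1.2]{JLWZ}, the work closest to ours: for $m=2$,
\begin{equation}\label{JLWZ}
\cK(T_n)\le C\,\frac{\bE[|g|^3]+\bE[|g_2|^{5/3}]}{\sqrt n}.
\end{equation}
They also show that the exponents are optimal for bounds that are uniform over kernels. This leaves two questions open: what the optimal conditions are when $m\ge3$, and which individual kernels attain the rate $1/\sqrt n$.

We make three contributions. First, we prove a B-E bound for $T_{SN}$ that is of second order in the remainders but does not require their variances to be finite (Theorems~\ref{thm:main} and~\ref{thm:main2}). Second, we derive the rate $1/\sqrt n$ for Studentized U-statistics of every degree under tail conditions that cannot be relaxed (Corollary~\ref{cor:moments} and Proposition~\ref{prop:sharp}). Third, if $\bE[|g|^3]$ and $\bE[|h|^{3/2}]$ are finite, we show for every $m\ge2$ and $0<\gamma\le1/2$ that
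\[
\cK(T_n)=O(n^{-\gamma})\quad\Longleftrightarrow\quad
P\Big(\sum_{1\le i<j\le n}g_2(X_i,X_j)^2>n^3\Big)=O(n^{-\gamma})
\]
(Theorem~\ref{thm:iff}). We know of no earlier characterization of this kind, even for $m=2$.

\medskip
{\bf\emph{Notation}}. $\Phi$ is the distribution function of a standard normal variable $N$, which is independent of everything else, and $I(\cdot)$ is an indicator. We write $\|Y\|_p$ for the $L^p$ norm, $\|Y\|_{p,\infty}\equiv\sup_{t>0}tP(|Y|>t)^{1/p}$, and $|\cdot|$ for the Euclidean norm in any dimension. Unless stated otherwise, $C$ and $c$ are positive absolute constants and $C_m$ depends only on $m$; all may change from line to line.

Let $(X_i')$ be an independent copy of the data. The operator $\bE'$ integrates out this copy, and $\bE_i$ integrates out $X_i$. For an integrable vector-valued function $H$ of the data, $H^i$ is $H$ with $X_i'$ in place of $X_i$, and
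\[
\Delta_iH\equiv H-H^i,\quad \nabla_iH\equiv H-\bE_iH=\bE'\Delta_iH,\quad
\Delta H\equiv(\Delta_iH)_{i\le n},\quad \nabla H\equiv(\nabla_iH)_{i\le n}.
\]
Finally, $\xi\equiv(\xi_i)_{i\le n}$, $V\equiv|\xi|$, $d_i\equiv\Delta_iW$, $W^{(i)}\equiv W-\xi_i$ and $\beta\equiv\sum_i\bE[|\xi_i|^3]\le1$.

\section{Second-order Berry-Esseen bounds for Studentized nonlinear statistics}\label{sec:general}

We measure the size of a random vector $H$ by
\[
\rho(H)\equiv\bE[\omega(H)],\qquad \omega(u)\equiv|u|\wedge|u|^2,
\]
and we write $\bar H\equiv H/(1\vee|H|)$ for its censored version. For functions $H$ and $L$ of the data, with $L$ real, put
\begin{gather*}
\cE(H)\equiv\sum_{i=1}^n\bE[|\Delta_iH|^2],\qquad
\Gamma(L)\equiv\frac12\sum_{i=1}^n\bE'[d_i\Delta_iL],\\
\chi(L)\equiv\sum_{i=1}^n\bE\big[|\Delta_iL|\,(|\Delta_iL|\wedge|d_i|)\big].
\end{gather*}
Let $f_x$ be the bounded solution of the Stein equation $f_x'(w)-wf_x(w)=I(w\le x)-\Phi(x)$, which also defines $f_x'(x)$.

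\begin{theorem}[Second-order B-E bound for nonlinear statistics]\label{thm:main}
Assume \eqref{xi}. Let $T$ be a statistic, and let $L$ and $\delta\ge0$ be integrable functions of the data such that $|T-W-L|\le\delta$ outside an event $A$. Then, with $\Gamma=\Gamma(L)$,
\begin{multline}\label{main}
\sup_{x\in\bR}\Big|P(T\le x)-\Phi(x)+\bE[Lf_x(W)+\Gamma f_x'(W)]\Big|\\
\le P(A)+C\Big\{\beta+\bE\big[(1+|W|)(\omega(L)+\omega(\Gamma))\big]+\cE(\bar L)+\cE(\bar\Gamma)+\chi(L)\\
+\bE[|W|\delta]+\sum_{i=1}^n\bE[|d_i\Delta_i\delta|]\Big\}.
\end{multline}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $L=0$ this is a bound of the type found by \citet{CS07}. The gain is that the right hand side is quadratic in $L$ where $L$ is small and only linear where $L$ is large. The following elementary facts will often be used without comment.

\begin{property}[Properties of $\omega$]\label{prop:omega}\
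\begin{enumerate}
\item[(i)] $\omega(tu)\le(t\vee t^2)\omega(u)$ for $t\ge0$, and $q\mapsto\omega(\sqrt q)$ is concave and subadditive.
\item[(ii)] The convex function $\Psi(u)\equiv|u|^2-\{(|u|-1)\vee0\}^2$ satisfies $\omega\le\Psi\le2\omega$. Hence a conditional expectation increases $\rho$ by a factor of at most $2$, and $\omega(\sum_{k\ge1}u_k)\le2\sum_{k\ge1}2^k\omega(u_k)$.
\item[(iii)] $|u|(1\wedge|v|)\le t^{-1}\omega(u)+t\,\omega(v)$ for $0<t\le1$.
\item[(iv)] $\Psi(u+v)\le\Psi(u)+\Psi'(u)v+4\omega(v)$ for real $u,v$. Hence $\rho(\sum_jM_j)\le4\sum_j\rho(M_j)$ for real martingale differences $M_j$.
\end{enumerate}
\end{property}

To evaluate \eqref{main} we need some structure on $L$. Let $\cP_k$ be the class of finite sums of integrable vector-valued functions, each depending on at most $k$ observations. For a real $F\in\cP_k$, define
\begin{equation}\label{lambda}
\lambda_k(F)\equiv\inf\sum_\alpha\bE\Big[|M_\alpha|\prod_{i\in I_\alpha}|\xi_i|\Big].
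\end{equation}
The infimum runs over finite decompositions $F=\sum_\alpha M_\alpha$ and index sets $I_\alpha\subset J_\alpha$ such that $|J_\alpha|\le k$, $M_\alpha$ is an integrable function of $(X_i)_{i\in J_\alpha}$, and $\bE_iM_\alpha=0$ for all $i\in I_\alpha$. This quantity measures the interaction of $F$ with $W$. It plays the role of the mixed moments in the adjusted normal approximation of \citet{BJZ09}.

\begin{theorem}[Second-order B-E bound for Studentized nonlinear statistics]\label{thm:main2}
Assume \eqref{xi}. For $k=1,\dots,m$, let $L_{1k},L_{2k},H_k\in\cP_k$, with $L_{1k}$ and $L_{2k}$ real. Let $R\ge0$ be a function of the data, and $R^{(i)}$ any function of the data that does not involve $X_i$. If
\[
\Big|D_1-\sum_{k=1}^mL_{1k}\Big|+\Big|D_2-\sum_{k=1}^mL_{2k}\Big|\le\Big(\sum_{k=1}^m|H_k|\Big)^2+R
\]
outside an event $A$, then
\begin{multline}\label{main2}
\cK(T_{SN})\le P(A)+C\Big\{\beta+\|R\|_2+\sum_{i=1}^n\|\xi_i\|_2\|R-R^{(i)}\|_2\Big\}\\
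+\sum_{k=1}^mC^k\Big\{\rho(H_k)+\sum_{j=1}^2\Big(\rho(L_{jk})+\sqrt{k!}\,\lambda_k(L_{jk})\Big)\Big\}.
\end{multline}
\end{theorem}

The proof is in Appendix~\ref{app:main2}. Theorem 2.3 of \citet{LSZ} corresponds to taking for $L_{21}$ the centered sum of squares of the censored summands and placing all other remainders in $R$. A remainder moved from $R$ to $L_{jk}$ is charged through $\rho$ and $\lambda_k$ instead of its $L^2$ norm. For symmetric, non-Studentized statistics of fixed Hoeffding order, a bound that is linear in the variance of the remainder was obtained by Fourier methods in \citet[Theorem 1.1]{JLWZ}; we do not use it.

\section{The Berry-Esseen rate for Studentized U-statistics}\label{sec:U}

Now let the data be identically distributed. Let $h$ be a symmetric integrable kernel of degree $m<n/2$ with $\bE[h]=0$, and let $U_n$ be the average of $h(X_I)$ over all $m$-subsets $I\subset\{1,\dots,n\}$, where $X_I\equiv(X_i)_{i\in I}$. The Hoeffding decomposition
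\[
h(x_1,\dots,x_m)=\sum_{\emptyset\ne I\subset\{1,\dots,m\}}g_{|I|}(x_I)
\]
defines the \emph{canonical kernels} $g_k$, which integrate to zero in each argument. We put $g\equiv g_1$ and normalize $\bE[g^2]=1$. If $q_i$ is the average of $h(X_I)$ over the $m$-subsets containing $i$, the U-statistic Studentized by the jackknife \citep{Arv69} is
\[
T_n\equiv\frac{\sqrt n\,U_n}{m s_n},\qquad s_n^2\equiv\frac{n-1}{(n-m)^2}\sum_{i=1}^n(q_i-U_n)^2 .
\]
We have $\sqrt n\,U_n/m=\sum_{k=1}^mS_k$, where
\[
S_k\equiv\sum_{|I|=k}Y_I,\qquad Y_I\equiv c_{n,k}\,g_k(X_I),\qquad c_{n,k}\equiv\frac{\sqrt n}{m}\binom mk\binom nk^{-1}.
\]
Finally, let
\[
\tau_i\equiv1\wedge\frac{1+|g(X_i)|}{\sqrt n},\qquad
\kappa_k\equiv\sqrt{k!}\binom nk\bE\big[|Y_{\{1,\dots,k\}}|\,\tau_1\cdots\tau_k\big].
\]

\begin{theorem}[B-E bound for Studentized U-statistics with an integrable kernel]\label{thm:U}
For an absolute constant $C$,
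\begin{equation}\label{Ubound}
\cK(T_n)\le C\,\frac{\bE[|g|^3]}{\sqrt n}+\sum_{k=2}^mC^k\Big(\bE\big[|S_k|\wedge S_k^2\big]+\kappa_k\Big).
\end{equation}
\end{theorem}

\begin{corollary}[Moment bounds]\label{cor:moments}
Let $p_k\equiv(2k+1)/(2k-1)$. Then
\begin{equation}\label{weak}
\cK(T_n)\le\frac{C_m}{\sqrt n}\Big\{\bE[|g|^3]+\sum_{k=2}^m\Big(\|g_k\|_{p_k,\infty}^{p_k}+\|g\|_3^2\,\|g_k\|_{p_k,\infty}\Big)\Big\}.
\end{equation}
Moreover, with a constant that does not depend on $m$,
\begin{equation}\label{L2}
\cK(T_n)\le C\,\frac{\bE[|g|^3]+\|h\|_2}{\sqrt n}.
\end{equation}
\end{corollary}

In particular, $\bE[|g|^3]+\bE[|h|^{5/3}]<\infty$ gives the rate $1/\sqrt n$ in every degree. The by-product \eqref{L2} shows that \eqref{Ubound} improves on \eqref{LSZ} also when $m$ grows with $n$. The exponents $5/3,7/5,9/7,\dots$ are familiar from U-statistics with a nonrandom normalizer \citep{Fri89,KB94,BGZ94,BG96}, for which \citet{Bor00} obtained a weak-moment bound in degree two. They remain sharp after Studentization, even for a kernel that does not change with $n$.

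\begin{proposition}[Sharpness of the tail conditions]\label{prop:sharp}
Fix $2\le k\le m$ and a positive nondecreasing function $\ell$ with $\ell(t)\to\infty$ as $t\to\infty$. There are a distribution and a kernel of degree $m$ such that $g(X_1)$ is standard normal, $g_j=0$ for $j\notin\{1,k\}$, $P(|g_k|>t)\le\ell(t)t^{-p_k}$ for all large $t$, and $\limsup_n\sqrt n\,\cK(T_n)=\infty$.
\end{proposition}

This is proved in Appendix~\ref{app:sharp}. It does not make the tail conditions necessary for a given kernel. The exact condition is the following.

\begin{theorem}[Necessary and sufficient condition for the rate]\label{thm:iff}
Fix $m\ge2$, a kernel and a distribution with $\bE[|g|^3]<\infty$ and $\bE[|h|^{3/2}]<\infty$. For each $\gamma\in(0,1/2]$, the following are equivalent as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\cK(T_n)=O(n^{-\gamma})$;
\item[(b)] $P\big(\sum_{1\le i<j\le n}g_2(X_i,X_j)^2>n^3\big)=O(n^{-\gamma})$;
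\item[(c)] $\bE[|S_2|\wedge S_2^2]=O(n^{-\gamma})$.
\end{enumerate}
\end{theorem}

The exponent $3/2$ is conjugate to that of the third moment of $g$; we make no claim of necessity below it. Exact rates were found earlier by \citet{HW04} for Student's statistic and by \citet{WW06} for standardized U-statistics of degree two.

For $\gamma=1/2$, (b) cannot be expressed through the law of $g_2(X_1,X_2)$ alone. To see this, first take $g_2(x,y)=u(x)v(y)+u(y)v(x)$, where $v(X_1)$ is a random sign, independent of a centered $u(X_1)$ with $\|u\|_{3/2}<\infty=\|u\|_{5/3,\infty}$. Then $\|g_2\|_{5/3,\infty}=\infty$. Nevertheless, the probability in (b) is at most
\[
P\Big(\sum_iu(X_i)^2>n^2/2\Big)\le Cn^{-1/2}\bE[|u|^{3/2}],
\]
so the B-E rate holds. Next realize the same law as $g_2(X_i,X_j)=w(\Theta_i+\Theta_j)$, with $\Theta_i$ uniform on $\bR/\mathbb Z$. These variables are pairwise independent, so the probability in (b) is at least $c\{1\wedge n^2P(|g_2|>n^{3/2})\}$. This is not $O(n^{-1/2})$, and the B-E rate fails.

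We prepare for the proofs by writing $T_n$ in the form \eqref{TSN}. If $U_n^{(-i)}$ is the U-statistic computed without $X_i$, then
\[
U_n-U_n^{(-i)}=\frac{m(q_i-U_n)}{n-m},\qquad
\frac{\sqrt n}{m}U_n^{(-i)}=\sum_{k=1}^m\frac n{n-k}(S_k-\nabla_iS_k).
\]
For $v\in\bR^n$, let $v^\circ$ be $v$ with the average of its coordinates subtracted from each coordinate. Since $\sum_i(q_i-U_n)=0$, we get
\begin{equation}\label{jack}
s_n^2=\frac n{n-1}\Big|\sum_{k=1}^m\frac{n-1}{n-k}(\nabla S_k)^\circ\Big|^2 .
\end{equation}
For a level $b\in(0,1/4]$, let $z_i$ be $g(X_i)/\sqrt n$ censored at $\pm b$, and put
\[
\mu\equiv n\bE[z_1],\quad\sigma^2\equiv n\operatorname{var}(z_1),\quad
\xi_i\equiv\frac{z_i-\mu/n}{\sigma},\quad A\equiv\Big\{\max_i|g(X_i)|>b\sqrt n\Big\}.
\]
Markov's inequality gives
\begin{equation}\label{censor}
P(A)+|\mu|+|1-\sigma^2|\le\frac{C}{b^3\sqrt n}\,\bE\big[|g|^3I(|g|>b\sqrt n)\big].
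\end{equation}
Suppose the right hand side is at most $1/2$. Then $\sigma\ge1/2$, \eqref{xi} holds, and
\begin{equation}\label{xibounds}
|\xi_i|\le4b\wedge2\tau_i,\qquad\beta\le C\,\bE[|g|^3]/\sqrt n .
\end{equation}
By \eqref{jack}, $\{n/(n-1)\}^{1/2}T_n=T_{SN}$ outside $A$, where
\begin{equation}\label{D12}
D_1=\frac1\sigma\Big(\mu+\sum_{k=2}^mS_k\Big),\qquad
D_2=V^2-1+2\langle\xi,a\rangle+|a|^2-\frac1n\Big(W+\sum_{i=1}^na_i\Big)^2,
\end{equation}
and
\[
a=(a_i)_{i\le n}\equiv\sum_{k=2}^ma^{[k]},\qquad a^{[k]}\equiv\frac{n-1}{\sigma(n-k)}\nabla S_k .
\]
In particular,
\begin{equation}\label{transfer}
|\cK(T_n)-\cK(T_{SN})|\le P(A)+C/n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Take $b=1/4$. We may assume that the right hand side of \eqref{censor} is at most $1/2$, since \eqref{Ubound} is trivial otherwise. In Theorem~\ref{thm:main2}, choose $R=R^{(i)}=0$ and
\begin{align*}
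L_{11}&=0,& L_{21}&=V^2-1,& H_1&=\big(\sqrt{2/n}\,W,\ \sqrt{|\mu|/\sigma}\big),\\
L_{1k}&=S_k/\sigma,& L_{2k}&=2\langle\xi,a^{[k]}\rangle,& H_k&=\sqrt3\,a^{[k]}\qquad(k\ge2).
\end{align*}
Its hypothesis follows from \eqref{D12} and $(\sum_ia_i)^2\le n|a|^2$. We have $\rho(L_{21})\le\beta$, $\lambda_1(L_{21})\le2\beta$ and $\rho(H_1)\le2/n+2|\mu|$. For $k\ge2$, Lemmas~\ref{lem:poly} and~\ref{lem:lambda}, together with \eqref{xibounds} and $k<n/2$, give
\begin{equation}\label{termk}
\begin{gathered}
\rho(L_{1k})+\rho(L_{2k})+\rho(H_k)\le C^k\rho(S_k),\\
\sqrt{k!}\,\{\lambda_k(L_{1k})+\lambda_k(L_{2k})\}\le Ck\sqrt{k!}\,\lambda_k(S_k)\le C^k\kappa_k .
\end{gathered}
\end{equation}
Now \eqref{main2}, \eqref{censor} and \eqref{transfer} yield \eqref{Ubound}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Group the terms of $S_k$ by their largest index and apply Property~\ref{prop:omega}(iv), then repeat this conditionally for the remaining indices. This gives
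\begin{equation}\label{rhoSk}
\rho(S_k)\le4^k\binom nk\rho(Y_{\{1,\dots,k\}}).
\end{equation}
For $1<p<2$, integrating the tail shows that $\rho(Y)\le(\frac2{2-p}+\frac1{p-1})\|Y\|_{p,\infty}^p$. Since $c_{n,k}\le C_mn^{1/2-k}$ and $(k-\frac12)p_k=k+\frac12$,
\begin{equation}\label{rhoweak}
\rho(S_k)\le C_mn^{-1/2}\|g_k\|_{p_k,\infty}^{p_k}.
\end{equation}
Next, $\tau_1\le1$ implies $\|\tau_1\cdots\tau_k\|_{3k/2}\le(\bE[\tau_1^3])^{2/3}\le4\|g\|_3^2/n$. By H\"older's inequality,
\begin{equation}\label{kappa}
\kappa_k\le C_mn^{-1/2}\|g\|_3^2\,\|g_k\|_{3k/(3k-2)}.
\end{equation}
As $3k/(3k-2)<p_k$, the last norm is at most $C_m\|g_k\|_{p_k,\infty}$, and \eqref{weak} follows.

For \eqref{L2}, note that $\rho(S_k)\le\|S_k\|_2$, and that $\kappa_k\le2^k\|S_k\|_2$ by Cauchy's inequality. The identity $\bE[h^2]=\sum_k\binom mk\bE[g_k^2]$ gives $\|S_k\|_2^2\le(m/n)^{k-2}\bE[h^2]/n$ and $\bE[h^2]\ge m$. If $m/n$ is below a small absolute constant, the sum in \eqref{Ubound} is dominated by a geometric series and is at most $C\|h\|_2/\sqrt n$. Otherwise $\|h\|_2/\sqrt n\ge c$, and \eqref{L2} is trivial.
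\end{proof}

We remark that \eqref{Ubound} also contains \eqref{JLWZ}. For $m=2$, \eqref{rhoSk} and Young's inequality bound $\sqrt n\{\rho(S_2)+\kappa_2\}$ by a multiple of $\bE[|g_2|^{5/3}]+(\bE[|g|^{5/2}])^2$, and $(\bE[|g|^{5/2}])^2\le\bE[|g|^3]$.

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Let
\[
Q_n\equiv n^{-3}\sum_{1\le i<j\le n}g_2(X_i,X_j)^2,\qquad\rho_n\equiv\rho(Q_n^{1/2}).
\]
We need two lemmas, whose proofs are deferred to Appendices~\ref{app:rec} and~\ref{app:lower}.

\begin{lemma}[Comparison of sample sizes]\label{lem:rec}
Under the assumptions of Theorem~\ref{thm:iff}, $C_m^{-1}\rho_n\le\rho(S_2)\le C_m\rho_n$ and $\rho_n=O(n^{-1/4})$. Moreover, there is a constant $C_0$, depending only on $m$, such that for each power of two $\nu$ and all sufficiently large powers of two $n$,
\begin{equation}\label{rec}
\rho_n\le C_0\big(\nu^{-1}\rho_{n/\nu}+\rho_{\nu n}+\nu\pi_n\big),\quad
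\pi_n\equiv P(Q_n>\nu^{-3})\wedge P(|S_2|>\nu^{-3/2}).
\end{equation}
\end{lemma}

\begin{lemma}[Lower bound for the Kolmogorov distance]\label{lem:lower}
Under the assumptions of Theorem~\ref{thm:iff}, for all $\theta,\epsilon>0$ there is a constant $C'$, not depending on $n$, such that
\[
P(|S_2|>\theta)\le\epsilon\rho_n+C'\{\cK(T_n)+n^{-1/2}\}.
\]
\end{lemma}

All canonical kernels lie in $L^{3/2}$, and $p_k<3/2$ for $k\ge3$. So \eqref{rhoweak} and \eqref{kappa} give
\begin{equation}\label{higher}
\sum_{k=3}^m\rho(S_k)+\sum_{k=2}^m\kappa_k=O(n^{-1/2}).
\end{equation}
Hence (c) implies (a) by Theorem~\ref{thm:U}. It implies (b) because $P(Q_n>1)\le\rho_n$. Since (c) always holds for $\gamma\le1/4$, it remains to derive (c) from (a) or (b) when $\gamma>1/4$.

Fix a power of two $\nu$ with $C_0(\nu^{-1/2}+\nu^{-1/4})\le1/4$, and let $n$ run over powers of two. We claim that
\begin{equation}\label{pin}
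C_0\nu\pi_n\le\rho_n/4+O(n^{-\gamma}).
\end{equation}
Under (a), this is Lemma~\ref{lem:lower}. Under (b), split the sample into $B=8\nu^3$ equal blocks. If $Q_n>\nu^{-3}$, then the sum of $g_2^2$ over the pairs within some union of two blocks exceeds $(n/\nu)^3/B^2=(2n/B)^3$. Thus $\pi_n\le B^2P(Q_{2n/B}>1)=O(n^{-\gamma})$.

For $\eta>0$, put $w_n=n^{-\gamma}+\eta n^{-1/4}$ and $M_\eta=\sup_n\rho_n/w_n<\infty$. We have $w_{n/\nu}\le\nu^{1/2}w_n$ and $w_{\nu n}\le\nu^{-1/4}w_n$. Therefore \eqref{rec} and \eqref{pin} give
\[
\rho_n\le M_\eta w_n/2+C''n^{-\gamma},
\]
where $C''$ does not depend on $\eta$ and is enlarged to cover the finitely many small $n$. So $M_\eta\le2C''$, and letting $\eta\downarrow0$ gives $\rho_n=O(n^{-\gamma})$ along powers of two. As $\rho_n\le8\rho_{n'}$ for $n\le n'\le2n$, (c) follows.
\end{proof}

\appendix

\section{Technical lemmas}\label{app:tech}

In Appendices~\ref{app:tech}--\ref{app:main2} we assume only \eqref{xi}. Exchanging $X_i$ and $X_i'$ shows that, for a real integrable function $F$ of the data,
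\begin{equation}\label{ibp}
2\bE[WF]=\sum_i\bE[d_i\Delta_iF].
\end{equation}
Also $\sum_i\bE'[d_i^2]=1+V^2$ and $\bE[(V^2-1)^2]\le\beta$. Since $1+V^2\le3+(V^2-1)^2$, every function $Z$ of the data with $0\le Z\le1$ satisfies
\begin{equation}\label{Vweight}
\sum_i\bE[d_i^2Z]\le3\bE[Z]+\beta .
\end{equation}

\begin{lemma}[Increments of a censored variable]\label{lem:censor}
For any integrable $H$, with $\Lambda H\equiv\sum_i\nabla_iH$, we have $\cE(\bar H)\le2\rho(\Lambda H)+2\rho(H)$.
\end{lemma}

\begin{proof}
Censoring is the projection onto the unit ball, so $|\Delta_i\bar H|^2\le\langle\Delta_iH,\Delta_i\bar H\rangle$. By exchangeability, $\cE(\bar H)\le2\bE\langle\Lambda H,\bar H\rangle$. Now use Property~\ref{prop:omega}(iii).
\end{proof}

Part (i) of the next lemma is a square function inequality of a kind that goes back to \citet{Bou80}. We prove it by the familiar device of interpolating in a noise parameter.

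\begin{lemma}[Bounds for functions in $\cP_k$]\label{lem:poly}
Let $H\in\cP_k$ with $k\ge1$. Let $y=(y_i)_{i\le n}$, where $y_i$ is a function of $X_i$, $|y_i|\le1$ and $\bE[|y|^2]\le1$. Each of the following quantities is at most $C^k\rho(H)$:
\begin{enumerate}
\item[(i)] $\rho(\Delta H)$, $\rho(\nabla H)$ and $\rho(\Lambda H)$;
\item[(ii)] $\bE[(1+|y|^2)\omega(H)]$ and $\bE[(1+W^2)\omega(H)]$;
\item[(iii)] $\rho(WH)$, $\bE[(1+|\Delta W|^2)\omega(\Delta H)]$ and, for real $H$, $\rho(\langle\xi,\nabla H\rangle)$ and $\rho(\Gamma(H))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $J\subset\{1,\dots,n\}$. Replace each $X_i$ with $i\in J$ by $X_i'$, independently with probability $t$, and let $p(t)$ be the average of the resulting value of $H$ over these choices. Then $p$ is a polynomial of degree at most $k$, $\rho(p(t))\le2\rho(H)$ on $[0,1]$, and $p'(0)=-\sum_{i\in J}\Delta_iH$. Newton's forward difference formula expresses $p'(0)$ as a combination of $p(0),p(1/k),\dots,p(1)$ whose coefficients have absolute sum at most $k2^{k+1}$. Hence $\rho(\sum_{i\in J}\Delta_iH)\le C^k\rho(H)$. It follows that $\rho(\sum_i\varepsilon_i\Delta_iH)\le C^k\rho(H)$ for all signs $\varepsilon_i$. Take the signs at random and use Khintchine's inequality $|\Delta H|\le C\bE_\varepsilon|\sum_i\varepsilon_i\Delta_iH|$ to bound $\rho(\Delta H)$. Finally, $\nabla H=\bE'\Delta H$ and $\Lambda H=\bE'\sum_i\Delta_iH$.

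(ii) Let $K$ be the least constant such that $\bE[(1+|y|^2)\omega(H)]\le K\rho(H)$ for all $H\in\cP_k$, in all dimensions. Clearly $K\le1+n$. We have $\omega(H)\le4\omega(\bE_iH)+4\omega(\nabla_iH)$, the variable $y_i$ is independent of $\bE_iH$, and
\[
\sum_iy_i^2\,\omega(\nabla_iH)\le|\nabla H|^2\wedge(|y||\nabla H|)\le(1+|y|)\,\omega(\nabla H).
\]
As $\nabla H\in\cP_k$, Cauchy's inequality bounds the mean of the right hand side by $\sqrt{2K}\rho(\nabla H)$. By (i), $K\le C+C^k\sqrt K$, and so $K\le C^k$.

Define $K'\le1+n^2$ in the same way for the weight $1+W^2$, and let $\tilde H=(H,\nabla H)\in\cP_k$. Note that $W^2=V^2+\sum_i\xi_iW^{(i)}$, that $\bE[\xi_iW^{(i)}\omega(\bE_iH)]=0$, and that $|\omega(H)-\omega(\bE_iH)|\le4|\nabla_iH|(1\wedge|\tilde H|)$. Therefore
\[
\bE[W^2\omega(H)]\le\bE[V^2\omega(H)]+4\bE[(1+|W|)V\omega(\tilde H)]\le C^k(1+\sqrt{K'})\rho(H),
\]
by Cauchy's inequality, the first bound in (ii) with $y=\xi$, and (i). Thus $K'\le C^k$.

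(iii) For the second quantity, apply (ii) to $\Delta H$ as a function of the independent pairs $(X_i,X_i')$, with $y_i=d_i/2$, and then (i). The others follow from these bounds and $\omega(tu)\le(1+t^2)\omega(u)$, because $|\langle\xi,\nabla H\rangle|\le V|\nabla H|$ and $|\Gamma(H)|\le\bE'[|\Delta W||\Delta H|]$.
\end{proof}

\begin{lemma}[Bounds related to $\lambda_k$]\label{lem:lambda}
Let $F\in\cP_k$ be real.
\begin{enumerate}
\item[(i)] $\lambda_{k+1}(WF)\le(k+1)\lambda_k(F)$. The variables $\Gamma(F)$ and $\langle\xi,\nabla F\rangle$ belong to $\cP_k$, and $\lambda_k$ of each is at most $2k\lambda_k(F)$.
\item[(ii)] $|\bE[Fu(W)]|\le\lambda_k(F)\max_{0\le j\le k}\|u^{(j)}\|_\infty$ for every smooth function $u$.
\item[(iii)] $|\bE[Fe^{\ii tW}]|\le C^k\sqrt{k!}\,e^{-t^2/4}\lambda_k(F)$ for $|t|\le1/(4\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one term $M$ in \eqref{lambda}, with sets $I\subset J$ and weight $w=\bE[|M|\prod_{i\in I}|\xi_i|]$.

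(i) For $i\notin J$ we have $\Delta_iM=0$, and $\xi_iM$ is a term with sets $I\cup\{i\}\subset J\cup\{i\}$ and weight $\bE[\xi_i^2]w$. For $i\in J$, each of $\xi_iM$, $\xi_i\bE_iM$ and $\bE_i[\xi_iM]$ is a term with sets $I\setminus\{i\}\subset J$ and weight at most $w$. The claims follow, since $\bE'[d_i\Delta_iM]=\xi_iM-\xi_i\bE_iM+\bE_i[\xi_iM]$.

(ii) The mean of $Mu(W)$ does not change if $u(W)$ is replaced by the iterated difference $\sum_{I'\subset I}(-1)^{|I'|}u(W-\sum_{i\in I'}\xi_i)$. The latter is bounded by $\|u^{(|I|)}\|_\infty\prod_{i\in I}|\xi_i|$.

(iii) In the same way, $|\bE[Me^{\ii tW}]|\le w\,(1\vee|t|)^k\prod_{j\notin J}|\bE e^{\ii t\xi_j}|$. Now
\[
|\bE e^{\ii t\xi_j}|^2=\bE[\cos(td_j)]\le\exp\big(-t^2\bE[\xi_j^2]+\tfrac43|t|^3\bE[|\xi_j|^3]\big),
\]
and the exponent is at least $-1/12$ by Lyapunov's inequality. So the product is at most $e^{k/24-t^2/3}$. Finally, $(1\vee|t|)^ke^{-t^2/12}\le C^k\sqrt{k!}$.
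\end{proof}

\section{Second-order randomized concentration inequalities}\label{app:RCI}

We adapt the argument of \citet{CS07} in two ways. In (i) the sum $W$ is perturbed by $L$, and in (ii) the event is weighted by the width of the interval.

\begin{lemma}[Randomized concentration inequalities]\label{lem:RCI}
Let $L$, $\delta\ge0$ and $Z\in[0,1]$ be integrable functions of the data. For all $x\in\bR$,
\begin{enumerate}
\item[(i)] $P(|W+L-x|\le\delta)\le C\{\beta+\chi(L)+\bE[|W|\delta]+\sum_i\bE[|d_i\Delta_i\delta|]\}$;
\item[(ii)] $\bE[Z\,I(|W-x|\le Z)]\le C\{\beta+\bE[(1+|W|)Z^2]+\cE(Z)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[u]_r$ for $u$ censored at $\pm r$. The variable
\[
M\equiv\sum_i\bE'\big[|d_i|\{(|d_i|/2)\wedge\beta\}\big]
\]
is a sum of independent terms. From $u\wedge\beta\ge u-u^2/(4\beta)$ and $\sum_i\bE[|d_i|^3]\le8\beta$ we get $\bE[M]\ge1/2$, while $\operatorname{var}(M)\le2\beta^2$. Hence $P(M<1/4)\le32\beta^2$, and
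\begin{equation}\label{Mbound}
\bE[Y]\le4\bE[YM]+32\beta^2\qquad\text{whenever }0\le Y\le1 .
\end{equation}

(i) Put $T_0=W+L$, $e_i=\Delta_iL$ and $B_i=\{|e_i|>|d_i|/2\}$, and note that
\begin{equation}\label{bad}
\sum_i\bE[|d_ie_i|I(B_i)]\le2\chi(L).
\end{equation}
Let $Y=I(|T_0-x|\le\delta)$ and $F=[T_0-x]_{\delta+\beta}$. Then $\Delta_iF$ differs by at most $|\Delta_i\delta|$ from
\[
G_i\equiv[T_0-x]_{\delta+\beta}-[T_0-x-d_i-e_i]_{\delta+\beta}.
\]
This has the sign of $d_i+e_i$, and $Y(|d_i+e_i|\wedge\beta)\le|G_i|\le|d_i+e_i|$. Considering $B_i$ and its complement separately, we find
\[
d_iG_i\ge Y|d_i|\{(|d_i|/2)\wedge\beta\}-4|d_ie_i|I(B_i).
\]
By \eqref{ibp} and \eqref{bad},
\[
\bE[YM]\le2\bE[|W|(\delta+\beta)]+8\chi(L)+\sum_i\bE[|d_i\Delta_i\delta|],
\]
and \eqref{Mbound} gives (i).

(ii) Let $Y=Z\,I(|W-x|\le Z)$ and $F=Z[W-x]_{Z+\beta}$. Now $\Delta_iF$ differs by at most $(Z+Z^i+\beta)|\Delta_iZ|$ from $Z([W-x]_{Z+\beta}-[W-x-d_i]_{Z+\beta})$. The same argument, with exchangeability used to replace $Z^i$ by $Z$, yields
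\[
\bE[YM]\le2\bE[|W|(Z^2+\beta)]+\sum_i\bE[|d_i|(2Z+\beta)|\Delta_iZ|].
\]
By \eqref{Vweight}, the last sum is at most $C\{\bE[Z^2]+\beta+\cE(Z)\}$. Apply \eqref{Mbound} again.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Keep $T_0$, $e_i$ and $B_i$ from the last proof. Since
\[
|P(T\le x)-P(T_0\le x)|\le P(A)+P(|T_0-x|\le\delta),
\]
Lemma~\ref{lem:RCI}(i) reduces the theorem to the case $T=T_0$. Write $f=f_x$. By \citet[Lemma 2.3]{CGS11}, $|f(w)|$, $|f'(w)|$ and $|wf(w)|$ are at most $1$. The Stein equation then gives
\begin{equation}\label{fprime}
|f'(w+u)-f'(w)|\le2\wedge\{(1+|w|)|u|\}+|I(w+u>x)-I(w>x)|.
\end{equation}
Define
\[
Y_1\equiv(V^2-1)/2,\qquad Y_2\equiv\sum_i\bE'[d_i|d_i|].
\]
Since $\frac12\sum_i\bE'[d_i(d_i+e_i)]=1+Y_1+\Gamma$, the Stein equation and \eqref{ibp} give
\begin{equation}\label{stein}
P(T_0\le x)-\Phi(x)=-\bE[Lf(T_0)+(\Gamma+Y_1)f'(T_0)]-r,
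\end{equation}
where
\[
r\equiv\frac12\sum_i\bE\Big[d_i\int_0^{d_i+e_i}\{f'(T_0-u)-f'(T_0)\}\,du\Big].
\]

\subsection{Bound for $r$}
On $B_i$, the $i$-th variable under the expectation is at most $6|d_ie_i|$ in absolute value. Off $B_i$, \eqref{fprime} bounds it by
\[
Cd_i^2\big\{I(|L|>1)+(1+|W^{(i)}|)|d_i|+|\Delta_iI(T_0>x)|\big\}.
\]
By \eqref{Vweight} and independence, the first two terms contribute at most $C\{\rho(L)+\beta\}$. For the third we use a sign argument in the manner of \citet{LRP17} and \citet{SZ19}. Off $B_i$, the increment $\Delta_iI(T_0>x)$ is zero or has the sign of $d_i$, so
\[
d_i^2|\Delta_iI(T_0>x)|\,I(B_i^c)\le d_i|d_i|\,\Delta_iI(T_0>x)+2|d_ie_i|I(B_i).
\]
By exchangeability, $\sum_i\bE[d_i|d_i|\Delta_iI(T_0>x)]=2\bE[Y_2I(T_0>x)]$. With \eqref{bad}, we obtain
\begin{equation}\label{rbound}
|r|\le C\big\{\beta+\rho(L)+\chi(L)+|\bE[Y_2I(T_0>x)]|\big\}.
\end{equation}

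\subsection{Replacing $T_0$ by $W$}
Let $G=|L|+|\Gamma|+|Y_1|+|Y_2|$ and $Z=1\wedge G$, and let $u$ be any of $f$, $f'$ and $I(\cdot>x)$. Distinguishing $G>1$ from $G\le1$ and using \eqref{fprime}, we get
\begin{equation}\label{replace}
G\,|u(T_0)-u(W)|\le C\big\{(1+|W|)\omega(G)+Z\,I(|W-x|\le Z)\big\}.
\end{equation}
Each $Y_j$ is a sum $\sum_iy_i$, where $y_i$ is a centered function of $X_i$ with $|y_i|\le\xi_i^2+\bE[\xi_i^2]$. Thus $\sum_i\bE[y_i^2]\le4\beta$, and expanding the squares shows that $\bE[(1+W^2)Y_j^2]+\cE(Y_j)\le C\beta$. Also $Z=1\wedge(|\bar L|+|\bar\Gamma|+|Y_1|+|Y_2|)$. By Lemma~\ref{lem:RCI}(ii), the mean of \eqref{replace} is therefore at most
\[
C\big\{\beta+\bE[(1+|W|)(\omega(L)+\omega(\Gamma))]+\cE(\bar L)+\cE(\bar\Gamma)\big\}.
\]
At this cost, $T_0$ may be replaced by $W$ in the expectations displayed in \eqref{stein} and \eqref{rbound}.

\subsection{The terms involving $Y_1$ and $Y_2$}
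It remains to show $|\bE[Y_ju(W)]|\le C\beta$. By \citet[Lemma 3.1]{CGS11}, $P(|W^{(i)}-x|\le t)\le C(t+\beta)$ for $t\ge0$. Conditioning on $X_i$ and using \eqref{fprime}, we get
\[
|\bE[y_iu(W)]|=\big|\bE[y_i\{u(W^{(i)}+\xi_i)-u(W^{(i)})\}]\big|\le C\,\bE[|y_i|(|\xi_i|+\beta)].
\]
The sum over $i$ is at most $C\beta$. \qed

\section{Proof of Theorem~\ref{thm:main2}}\label{app:main2}

Put $G_k=(L_{1k},L_{2k},H_k)$, so that $\rho(G_k)\le\rho(L_{1k})+\rho(L_{2k})+\rho(H_k)$. Define
\[
L_k=L_{1k}-\tfrac12WL_{2k},\quad L=\sum_kL_k,\quad J_k=(G_k,WG_k),\quad Z=1\wedge\sum_k|J_k| .
\]
Both $L_k$ and $J_k$ lie in $\cP_{k+1}$, and $\rho(L_k)+\rho(J_k)\le C^k\rho(G_k)$ by Lemma~\ref{lem:poly}(iii). Below, $\varrho$ stands for $\sum_kC^k\rho(G_k)$, with $C$ changing from line to line.

Outside $A'=A\cup\{Z>1/8\}\cup\{R>1/4\}$ we have $Z=(1+W^2)^{1/2}\sum_k|G_k|$ and $|D_1|\vee|D_2|\le2\sum_k|G_k|+R\le1/2$. There,
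\[
|T_{SN}-W-D_1+\tfrac12WD_2|\le C(|W|D_2^2+|D_1D_2|),
\]
and hence
\[
|T_{SN}-W-L|\le\delta\equiv C\{Z^2+(1+|W|)R\}.
\]

\subsection{The right hand side of \eqref{main}}
Use Property~\ref{prop:omega}(ii) to separate the values of $k$, and recall that $\Gamma(L_k)\in\cP_{k+1}$. Lemmas~\ref{lem:censor} and~\ref{lem:poly} then give
\[
\bE[(1+|W|)(\omega(L)+\omega(\Gamma)+Z^2)]+\cE(\bar L)+\cE(\bar\Gamma)\le\varrho,
\]
as well as
\[
\chi(L)\le\bE[(1+|\Delta W|)\omega(\Delta L)]\le\varrho,\qquad \cE(Z)\le\sum_k2^k\cE(\bar J_k)\le\varrho .
\]
In particular, $P(A')-P(A)$ and $\bE[|W|\delta]$ are at most $\varrho+C\|R\|_2$. By exchangeability and \eqref{Vweight},
\[
\sum_i\bE[|d_i\Delta_i(Z^2)|]=2\sum_i\bE[|d_i|Z|\Delta_iZ|]\le\varrho+\beta .
\]
Comparing $(1+|W|)R$ with $(1+|W^{(i)}|)R^{(i)}$, we also get
\begin{align*}
\sum_i\bE\big[|d_i\Delta_i\{(1+|W|)R\}|\big]
&\le2\sum_i\bE\big[|d_i\xi_i|R+|d_i|(1+|W^{(i)}|)|R-R^{(i)}|\big]\\
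&\le C\Big(\|R\|_2+\sum_i\|\xi_i\|_2\|R-R^{(i)}\|_2\Big).
\end{align*}
So the right hand side of \eqref{main} is bounded by that of \eqref{main2}.

\subsection{The leading term}
Let $\zeta$ have density proportional to $(\sin(z/4)/z)^4$. Then $\bE|\zeta|<\infty$, and the characteristic function of $\zeta$ vanishes outside $[-1,1]$. For each $z$, apply Theorem~\ref{thm:main} to $T_{SN}+4\beta z$ at the point $x+4\beta z$, with $\delta+4\beta|z|$ in place of $\delta$. Then integrate against the law of $\zeta$. At an additional cost of $C\beta$, this leaves us to bound
\[
\bE[Lf(W)+\Gamma f'(W)],\qquad f(w)\equiv\bE[f_{x+4\beta\zeta}(w)].
\]
The function $f$ is the bounded solution of the Stein equation for $u(w)=P(w\le x+4\beta\zeta)$. By Fourier inversion, $u'(w)=\int_{|t|\le1/(4\beta)}v(t)e^{\ii tw}dt$ with $|v|\le1$. The standard integral representation of the solution gives
\begin{align*}
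f(w)&=-\int_0^1\bE\big[u'(sw+\sqrt{1-s^2}\,N)\big]ds\\
&=-\int_0^1\!\int_{|t|\le1/(4\beta)}v(t)\,e^{\ii stw-(1-s^2)t^2/2}\,dt\,ds .
\end{align*}
By Lemma~\ref{lem:lambda}(iii), every real $F\in\cP_{k+1}$ thus satisfies
\[
|\bE[Ff(W)]|+|\bE[Ff'(W)]|\le C^k\sqrt{k!}\,\lambda_{k+1}(F)\int_{\bR}(1+|t|)e^{-t^2/4}dt .
\]
Apply this to $F=L_k$ and $F=\Gamma(L_k)$. For both, Lemma~\ref{lem:lambda}(i) gives $\lambda_{k+1}(F)\le C^k\{\lambda_k(L_{1k})+\lambda_k(L_{2k})\}$. Summing over $k$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

Write $Y_{ij}=Y_{\{i,j\}}$, $\rho_n(t)=\rho(tQ_n^{1/2})$ and $\tilde\omega(q)=q\wedge\sqrt q$. We first show that
\begin{equation}\label{MZ}
C_m^{-1}\rho_n(t)\le\rho(tS_2)\le C_m\rho_n(t)\qquad\text{for all }t>0 .
\end{equation}
Note that $\sum_{i<j}Y_{ij}^2$ and $Q_n$ agree up to a factor between $1$ and $C_m$. The lower bound follows by applying Lemma~\ref{lem:poly}(i) twice, since $\nabla_j\nabla_iS_2=Y_{ij}$ for $i\ne j$. The upper bound is a standard randomization \citep[see][Chapter 3]{dlPG99}. For a uniformly random subset $J$ of the indices, $S_2=2\bE_J\sum_{i\in J,j\notin J}Y_{ij}$. Jensen's inequality and symmetrization, first in $J$ and then in its complement, give
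\[
\bE[\Psi(tS_2)]\le\bE\Big[\Psi\Big(8t\sum_{i\in J,\,j\notin J}\varepsilon_i\varepsilon_jY_{ij}\Big)\Big]
\]
with independent random signs $\varepsilon_i$. Integrating the signs by the concavity of $\tilde\omega$ proves \eqref{MZ}. Moreover, $\rho_n\le\bE[Q_n^{3/4}]\le n^{-1/4}\bE[|g_2|^{3/2}]$.

Next split the sample into $2\nu$ equal blocks. Every pair lies in a union of two blocks, so the subadditivity of $\tilde\omega$ gives
\begin{equation}\label{up}
\rho_n(\nu^{3/2})\le2\nu^2\rho_{n/\nu}.
\end{equation}
In the other direction we use the averaging device of \citet{Hoe63}. Split a sample of size $\nu n$ at random into $\nu$ blocks of size $n$, and let $\nu^2Z_l$ be the value of $Q_n$ on the $l$-th block. The $Z_l$ are independent, and the conditional mean of $\sum_lZ_l$ given the sample is at most $Q_{\nu n}$. By concavity, $\bE[\tilde\omega(\sum_lZ_l)]\le\rho_{\nu n}$. In particular, $P(\sum_lZ_l\le1)\ge1/2$ for large $n$. Since
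\[
\tilde\omega\Big(\sum_lZ_l\Big)\ge2^{-1/2}\sum_l\tilde\omega(Z_l)\,I\Big(\sum_{l'\ne l}Z_{l'}\le1\Big),
\]
we get
\begin{equation}\label{down}
\nu\rho_n(1/\nu)\le3\rho_{\nu n}.
\end{equation}
Finally, for all $u\ge0$,
\[
\omega(u)\le\nu^{-3}\omega(\nu^{3/2}u)+\nu\,\omega(u/\nu)+\nu I(u>\nu^{-3/2}).
\]
Apply this with $u=Q_n^{1/2}$ and with $u=|S_2|$, take expectations, and use \eqref{MZ}--\eqref{down}. This proves \eqref{rec}. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

The idea is that the jackknife overcompensates for $S_2$, which makes $T_n$ less dispersed than $N$. We detect this with a single even test function. Constants in this appendix may depend on the kernel and the distribution.

If the lemma fails for some $\theta$ and $\epsilon$, then, because $P(|S_2|>\theta)=O(\rho_n)$, there is a sequence of sample sizes $n\to\infty$ along which $P(|S_2|>\theta)>\epsilon\rho_n$ and
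\begin{equation}\label{contra}
\cK(T_n)+n^{-1/2}=o(\rho_n).
\end{equation}
We work along this sequence and reach a contradiction by showing that $P(|S_2|>\theta)=o(\rho_n)$.

In the construction of Section~\ref{sec:U}, let $b=b_n\to0$ so slowly that the right hand side of \eqref{censor} is $O(n^{-1/2})$. Put
\[
S=S_2,\qquad H=(S,\nabla S),\qquad\tilde H=(H,\nabla H).
\]
By Lemmas~\ref{lem:poly} and~\ref{lem:rec}, $\rho(\tilde H)\le C\rho_n$ and $\rho_n\to0$. Call a random vector $G$ \emph{negligible} if $\rho(G)=o(\rho_n)$. By Property~\ref{prop:omega}(iii),
\begin{equation}\label{negl}
\bE[|G|(1\wedge|\tilde H|)]=o(\rho_n)\qquad\text{if $G$ is negligible.}
\end{equation}

\subsection{The test function}
Let $\varphi(w)=1-\exp\{-(w/K)^4\}$ for a large absolute constant $K$, and define
\[
F(u,v)\equiv\bE\Big[\varphi\Big(\frac{N+u}{\sqrt{1+v}}\Big)\Big]-\bE[\varphi(N)],\qquad u\in\bR,\ v\ge0 .
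\]
Since $\varphi'$ is a Schwartz function and $w\varphi'(w)\ge0$, the function $F$ is bounded, nonincreasing in $v$, and Lipschitz in $v$ and in $\sqrt v$, uniformly in $u$. Let $c_0=\bE[\varphi''(N)]/2=\bE[N\varphi'(N)]/2>0$. Taylor's formula gives
\begin{equation}\label{Fsmall}
|F(u,v)-c_0(u^2-v)|\le C(|u|+\sqrt v)^3\qquad\text{for }|u|+\sqrt v\le1 .
\end{equation}
We also claim that
\begin{equation}\label{Fdiag}
F(u,u^2)\le-c\,(1\wedge u^4).
\end{equation}
Put $s=|u|/\sqrt{1+u^2}$, and let $\varepsilon$ be a random sign and $N'$ a copy of $N$, all independent. As $\varphi$ is even,
\[
F(u,u^2)=\bE\big[\varphi(\sqrt{1-s^2}\,N+s\varepsilon)-\varphi(\sqrt{1-s^2}\,N+sN')\big].
\]
With $(w/K)^4$ in place of $\varphi$, this difference equals $-2s^4/K^4$. The function $\varphi(w)-(w/K)^4$ has fourth derivative bounded by $C|w|/K^5$, and $\varepsilon$ and $N'$ share their first three moments. So this function contributes at most $Cs^4/K^5$, and \eqref{Fdiag} holds for large $K$.

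\subsection{A negligible variable}
We show that
\[
R\equiv\sum_i(|\xi_i|+n^{-1})|\nabla_iH|
\]
is negligible. We have $|\nabla_iH|^2=2(\sum_{j\ne i}Y_{ij})^2+\sum_{j\ne i}Y_{ij}^2$. For independent centered $M_j$, \citet{vBE65} give $\bE|\sum_jM_j|^{3/2}\le2\sum_j\bE|M_j|^{3/2}$. Applied conditionally on $X_i$, this yields
\[
\bE[|\nabla_iH|^{3/2}]\le Cn\,\bE[|Y_{12}|^{3/2}]=O(n^{-5/4}).
\]
Hence $R_0\equiv n^{-1/2}\sum_i|\nabla_iH|$ satisfies $\rho(R_0)\le\bE[R_0^{3/2}]=O(n^{-1/2})$ and is negligible.

Given $t\in(0,1)$, put $y_i=t^{-1}\xi_iI(|g(X_i)|>M)$. By \eqref{xibounds}, we can fix $M\ge1$ so that $\bE[|y|^2]\le1$, and $|y_i|\le1$ for large $n$ because $b_n\to0$. Also $R\le5MR_0+t|y||\nabla H|$. Lemma~\ref{lem:poly}(ii) now gives $\rho(R)\le o(\rho_n)+Ct\rho_n$, and $t$ is arbitrary.

\subsection{Removing the smaller terms}
In the notation of \eqref{D12}, put
\begin{gather*}
L_1=D_1-S-\mu/\sigma,\qquad L_2=V^2-1+2\langle\xi,a\rangle,\\
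G=|L_1|+|L_2|+|a-\nabla S|+|\mu|^{1/2}+n^{-1/2}\Big|W+\sum_ia_i\Big| .
\end{gather*}
Then $G$ is negligible. This follows from \eqref{censor}, \eqref{termk}, \eqref{higher} and \eqref{contra}, together with $\rho(V^2-1)\le\beta$, $|\langle\xi,\nabla S\rangle|\le R$ and $\sum_i\nabla_iS_k=kS_k$. The same displays and $\lambda_1(V^2-1)\le2\beta$ give
\begin{equation}\label{lamsmall}
\lambda_m(S)+\lambda_m(L_1)+\lambda_m(L_2)=O(n^{-1/2}).
\end{equation}
Write $T_{SN}=(T_0+\eta_1)/\sqrt{1+\eta_2}$, where
\[
T_0=\frac{W+S}{(1+|\nabla S|^2)^{1/2}},\qquad
\eta_1=\frac{D_1-S}{(1+|\nabla S|^2)^{1/2}},\qquad
\eta_2=\frac{D_2-|\nabla S|^2}{1+|\nabla S|^2}.
\]
If $G\le c$, then $|\eta_j|\le CG\le1/2$ and $|\eta_j-L_j|\le C\{G^2+G(1\wedge|H|)\}$. Moreover, $|u(T_0)-u(W)|\le C(1\wedge|H|)$ for $u(w)=\varphi'(w)$ and for $u(w)=w\varphi'(w)$. A Taylor expansion in $(\eta_1,\eta_2)$ therefore gives
\[
\big|\varphi(T_{SN})-\varphi(T_0)-\varphi'(W)L_1+\tfrac12W\varphi'(W)L_2\big|\le C\{\omega(G)+G(1\wedge|H|)\}.
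\]
For $G>c$ this inequality is trivial. By \eqref{negl}, \eqref{lamsmall} and Lemma~\ref{lem:lambda}(ii), $\bE[\varphi(T_{SN})-\varphi(T_0)]=o(\rho_n)$. As $\varphi$ has bounded variation, \eqref{transfer} and \eqref{contra} now yield
\begin{equation}\label{T0}
\bE[\varphi(T_0)]=\bE[\varphi(N)]+o(\rho_n).
\end{equation}

\subsection{Replacing $W$ by an independent normal variable}
For $z=(u,y)\in\bR\times\bR^n$, let
\[
\Upsilon(w,z)=\varphi\Big(\frac{w+u}{(1+|y|^2)^{1/2}}\Big)-\varphi(w)-\varphi'(w)u .
\]
By \eqref{T0}, \eqref{lamsmall}, Lemma~\ref{lem:lambda}(ii) and the classical B-E theorem for $W$, we have $\bE[\Upsilon(W,H)]=o(\rho_n)$. On the other hand, $\bE[\Upsilon(N,H)]=\bE[F(S,|\nabla S|^2)]$.

As a function of $z$, $\partial_w\Upsilon$ vanishes at $0$ together with its gradient. Its gradient and the operator norm of its Hessian are bounded uniformly in $w$, $z$ and $n$. Let $\psi(\cdot,z)$ be the bounded solution of
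\[
\partial_w\psi(w,z)-w\psi(w,z)=\Upsilon(w,z)-\bE[\Upsilon(N,z)].
\]
The solution of a Stein equation is linear in the test function. The solution and its first two derivatives are bounded by twice the Lipschitz constant of that function \citep[Lemma 2.4]{CGS11}. Hence, for $j=0,1,2$,
\[
|\partial_w^j\psi(w,z)|\le C\omega(z),\qquad
|\partial_w^j\psi(w,z)-\partial_w^j\psi(w,z')|\le C|z-z'|\{1\wedge(|z|+|z'|)\}.
\]
Now
\[
\bE[\Upsilon(W,H)-\Upsilon(N,H)]=\sum_i\bE\big[n^{-1}\partial_w\psi(W,H)-\xi_i\psi(W,H)\big].
\]
Replacing $H$ by $\bE_iH$ in the $i$-th term changes the sum by at most $C\bE[R(1\wedge|\tilde H|)]$, which is $o(\rho_n)$ by \eqref{negl}. The pair $(W^{(i)},\bE_iH)$ is independent of $\xi_i$, and $\bE[\xi_i^2]=1/n$. So a Taylor expansion at $W^{(i)}$ bounds the new sum by $C\beta\rho(H)=o(\rho_n)$. We conclude that
\begin{equation}\label{Fzero}
\bE[F(S,|\nabla S|^2)]=o(\rho_n).
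\end{equation}

\subsection{Passing to a block jackknife}
Fix integers $B\ge2$ and $J\ge1$ with $2^{-J}\le\theta$; the constants $C$ below depend on neither. Assign each index to one of $B$ blocks, uniformly and independently of everything else, and let $\bE_*$ average over the assignment. Let $S^{[l]}$ be the sum of those $Y_{ij}$ with neither index in block $l$, and put
\[
v\equiv\sum_{l=1}^B(S-S^{[l]})^2,\qquad r\equiv|S|+\sqrt v .
\]
We have $S-S^{[l]}=\alpha_l-\alpha_l'$, where $\alpha_l$ is the sum of $\nabla_iS$ over block $l$ and $\alpha_l'$ is the sum of $Y_{ij}$ over the pairs within it. Centering the indicators of the block gives
\[
\bE_*[\alpha_l'^{\,2}]\le\frac{S^2}{B^4}+\frac{|\nabla S|^2}{B^3}+\frac1{B^2}\sum_{i<j}Y_{ij}^2\le\frac{|\tilde H|^2}{B^2}.
\]
The events that $i$ and $j$ share a block are pairwise independent. So, under $\bE_*$, the variable $\sum_l\alpha_l^2-|\nabla S|^2$ has mean $(4S^2-|\nabla S|^2)/B$ and variance at most $2|\nabla S|^4/B$. With Cauchy's inequality these bounds give $\bE_*|v-|\nabla S|^2|\le CB^{-1/2}|\tilde H|^2$. Since $1\wedge(B^{-1/2}|\tilde H|^2)\le B^{-1/4}\omega(\tilde H)$, it follows from \eqref{Fzero} that
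\begin{equation}\label{Fv}
\bE[F(S,v)]\ge-CB^{-1/4}\rho_n-o(\rho_n).
\end{equation}
It also follows that $\bE[1\wedge r^2]\le C\rho_n$. As $\sum_{j\ge0}4^{-j}I(r>2^{-j})\le2(1\wedge r^2)$, there is a number $t=t_n\in\{2^{-j}:J\le j<2J\}$ with
\begin{equation}\label{pigeon}
t^2P(r>t)\le C\rho_n/J .
\end{equation}

\subsection{Conclusion}
We apply two classical inequalities for functions of $B$ independent blocks, conditionally on the assignment.

The Efron-Stein inequality \citep{ES81} states that $\operatorname{var}(Y)\le\sum_l\bE[(Y-Y_l)^2]$ if $Y_l$ does not involve block $l$. Since $\bE[S]=0$, the censored variable $[S]_t$ has a mean of absolute value at most $\rho(S)/t$, and the square of this is $o(\rho_n)$. Hence
\[
\Xi\equiv[S]_t^2-\sum_{l=1}^B\big([S]_t-[S^{[l]}]_t\big)^2\qquad\text{satisfies}\qquad\bE[\Xi]\le o(\rho_n).
\]
The Loomis-Whitney inequality \citep[see][]{Fin92} states that $P(\bigcap_lA_l)^{B-1}\le\prod_lP(A_l)$ if $A_l$ does not involve block $l$. As $S^{[l]}$ is a conditional expectation of $S$, the event $\Omega\equiv\{\min_l|S^{[l]}|>t^2\}$ has
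\[
P(\Omega)\le(C\rho_n/t^4)^{B/(B-1)}=o(\rho_n).
\]

If $r\le t$, then $\Xi=S^2-v$, and \eqref{Fsmall} gives $F(S,v)\le c_0\Xi+Ctr^2$. If $r>t$, we use $|\Xi|\le4Bt^2$. Outside $\Omega$ we have $\sqrt v\ge|S|-t^2$, and so $F(S,v)\le F(S,S^2)+Ct^2$. Together with \eqref{Fdiag}, this shows that in all cases
\[
F(S,v)+c(1\wedge\theta^4)I(|S|>\theta)\le c_0\Xi+Ct(1\wedge r^2)+CBt^2I(r>t)+CI(\Omega).
\]
Taking expectations and using \eqref{Fv} and \eqref{pigeon}, we arrive at
\[
\limsup_n\frac{P(|S|>\theta)}{\rho_n}\le\frac{C}{1\wedge\theta^4}\Big(B^{-1/4}+2^{-J}+\frac BJ\Big).
\]
Letting $J\to\infty$ and then $B\to\infty$ gives the contradiction. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $X_i=(N_i,\Theta_i)$, where $N_i$ is standard normal and $\Theta_i$ is independent of it and uniform on $\bR/\mathbb Z$. Take $g(X_i)=N_i$ and
\[
g_k(X_1,\dots,X_k)=\sum_{j\ge1}t_j\{I(\Theta_1+\dots+\Theta_k\in E_j)-\pi_j\},
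\]
where the $E_j$ are disjoint arcs of length $\pi_j$, and let the other canonical kernels vanish. Starting from $t_0=n_0=\pi_0=1$, put
\[
t_j=10/c_{n_j,k},\qquad\pi_j=\tfrac12\ell(t_{j-1})\,t_j^{-p_k},\qquad e_j=\binom{n_j}k\pi_j .
\]
Then $e_j$ has exact order $\ell(t_{j-1})n_j^{-1/2}$. Choose each $n_j>2m\vee n_{j-1}$ so large that
\[
t_j\ge2t_{j-1},\quad\pi_j\le\pi_{j-1}/2,\quad t_j\pi_j\le2^{-j}/n_{j-1},\quad t_{j-1}^2\le\sqrt{n_j},\quad e_j\le1/100 .
\]
For $t_{j-1}\le t<t_j$ we have $P(|g_k|>t)\le2\pi_j\le\ell(t)t^{-p_k}$, as required.

Take $n=n_j$ and write $S_k=S_-+S_0+S_+$, where the three parts come from the terms of the series with index below, equal to and above $j$. Then $\bE[S_-]=0$ and $\bE[S_-^2]+\bE|S_+|\le C_mn^{-1/2}$. Also $S_0=-10e_j$ outside an event of probability at most $e_j$. The variable $S_1$ is standard normal and independent of $S_k$, and $s_n>0$ almost surely by \eqref{jack}. Therefore
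\[
P(T_n\le0)=\bE[\Phi(-S_k)]\ge\Phi(10e_j)-e_j-C_mn^{-1/2}\ge\tfrac12+2e_j-C_mn^{-1/2}.
\]
Since $\sqrt{n_j}\,e_j\to\infty$, the proposition follows. \qed

\end{document}
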